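# Should Losses Be Written in Binary? Online Learning with Queries under Arbitrary Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

In online learning with queries, introduced by Chiang and Lu, a player with $N$ actions reads $B$ bits of the loss vector before acting in each of $T$ rounds, and an adversary fills in the other bits afterwards. When the $2^K$ possible losses are written in binary, the regret stops growing with $T$ once about half of the $NK$ bits can be read. We ask whether this is a fact about learning or about binary notation, and we let the player choose how losses are encoded.

No $K$-bit code shared by the actions brings the threshold below $N\lfloor K/2\rfloor$, even if arbitrary parities of the stored bits may be queried. For shared codes of any length $n$, we find the best threshold up to an additive $2n$. If each action has its own $K$-bit code and $N\ge K^3$, the best threshold is $K/2-\sqrt{K/(2\pi)}+O(1)$ bits per action.

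We also bound the regret below the threshold, for equally spaced losses, $K$-bit codes and $bN$ bit queries per round. If $b\le K/2-C\sqrt{K\ln K}$ for a suitable constant $C$ and $T$ is large, every choice of codes leaves regret at least $2^{-b-O(\sqrt{b\ln 2b})}\sqrt T$, whereas binary notation achieves $2^{-b}\sqrt{T\ln N}$. The proof rests on an inequality for arbitrary numberings of the hypercube.

## 1 Introduction

A player who must decide repeatedly in a changing environment can often inspect part of that environment first. What a short inspection reveals depends on how the information was recorded, and the format is frequently the player's own choice. This paper studies how much that choice can be worth.

With $N$ actions, $T$ rounds and no inspection, the optimal regret is of order $\sqrt{T\ln N}$ [4]. Prior information can reduce it [8, 12], and so can probes that compare actions or name a good one [3, 6, 14]. In those models the format of the losses plays no role. It does in the model of Chiang and Lu [5], where each loss is a $K$-bit string, distinct losses differ by at least $\delta$, and the player reads $B$ bits per round. They obtain regret $(N\ln N)/\delta$ as soon as $B\ge NK/2+3K/2-1$, and they give lower bounds that place the transition near $NK/2$.

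Their results assume that smaller losses have smaller binary representations, and the factor one half comes from this assumption. A number that has all the ones of $v$ is at least $v$. A number that has all the zeros of $v$ is at most $v$. One of these two tests reads at most $K/2$ bits. But there are $(2^K)!$ ways to assign the strings to the values. Does another assignment make the transition come earlier, or make the regret fall faster before it?

We answer both questions. The best possible threshold is as follows.

| Codes | Best threshold |
|---|---|
| One $K$-bit code for $2^K$ values | $N\lfloor K/2\rfloor+O(K)$ |
| One $n$-bit code for $M$ values | $Nq+O(n)$, where $q$ is least with $2\sum_{j\le q}\binom nj\ge M$ |
| A separate $K$-bit code per action, $2^K$ values, $N\ge K^3$ | $N\big(K/2-\sqrt{K/(2\pi)}+O(1)\big)$ |

Thus binary notation is optimal among shared codes without spare bits. Yet for large $K$ it is beaten, with no spare bits, by adding a different offset to each action's loss before writing it down. The upper bounds in the table use ordinary bit queries. The lower bounds hold even if the player may ask for the parity of any set of stored bits, across all actions.

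Below the threshold, consider equally spaced losses. In binary notation, each additional bit per action halves the standard regret bound. We show that for bit queries and large $T$, no codes without spare bits improve this rate. The reason is the following property of the hypercube. Number its vertices in any way by equally spaced points of $[0,1)$, and let $b$ be somewhat less than $K/2$. Then for most vertices $v$, every subcube through $v$ of codimension at most $b$ satisfies
$$(v-\min)\,(\max-v)\ \ge\ 4^{-b-O(\sqrt{b\ln 2b})}.$$
Counting shows that $\max-\min$ is at least about $2^{-b}$. The difficulty is that $v$ could lie very near one end, which is exactly what the algorithm of [5] exploits.

Asking whether the obvious representation is the best one is a tradition in data structures [15]. Harper [7] showed that binary numbering minimizes the average change caused by flipping a bit. Raskin [13] showed that incrementing a counter without spare bits requires reading half of its bits, whereas one spare bit reduces this to a logarithmic number [11]. His proof uses the parity of a permutation and is unrelated to ours. We know of no earlier work that optimizes the code in the model of [5].

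Several of our tools come from elsewhere. Our algorithm extends that of [5], and random offsets are familiar from geometric approximation [9]. The dimension count in Section 3 is a standard argument; for bit queries without spare bits, the bound it gives also follows from a bootstrap percolation theorem of Balogh, Bollobás, Morris and Riordan [2]. The hypercube inequality builds on the random restriction method of Lovett, Wu and Zhang [10] for decision lists. Their estimates lose a constant factor in the exponent. We need the exact constant, and we need to control both ends of a subcube together.

Three questions remain. Our bounds below the threshold differ by a factor $\sqrt{\ln N}$ and in the second-order term of the exponent, and we do not close these gaps. We do not know the best rate below the threshold with parity queries or spare bits. Finally, we treat only binary alphabets.

Section 2 gives definitions, and Section 3 treats a special case that shows the basic idea. Section 4 states the main results and proves the upper bounds. Sections 5 and 6 prove the lower bounds.

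## 2 Preliminaries

There are $N\ge2$ actions. Losses come from a set $V\subset[0,1]$ of $M\ge 2$ values, any two of which differ by at least $\delta$. Action $i$ has a *code*, an injection $E_i:V\to\{0,1\}^n$ known to both sides. A loss vector $\ell$ is stored as $E_1(\ell_1),\dots,E_N(\ell_N)$. Losses are encoded separately because a joint encoding could simply store the name of the best action.

In round $t$ the player asks at most $B$ queries, adaptively and possibly at random, and the adversary answers them. The adversary then fixes a vector $\ell^t\in V^N$ consistent with its answers. The player chooses a distribution $p^t$ on the actions, and only then sees $\ell^t$. The regret is
$$\mathbb E\Big[\sum_{t\le T}\langle p^t,\ell^t\rangle-\min_i\sum_{t\le T}\ell^t_i\Big].$$

Unless stated otherwise, a query reads one stored bit. The *threshold* $B^*$ of the codes is the least budget for which the minimax regret stays bounded as $T\to\infty$. We also consider *queries of degree $d$*. These are Boolean functions of all $Nn$ stored bits that are polynomials of degree at most $d$ over a fixed field $\mathbb F$. Parities have degree one over $\mathbb F_2$.

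A *subcube of codimension $b$* is obtained by fixing $b$ bits. A set of positions is an *up-certificate* for $v$ with slack $a$ if every codeword of $E_i$ that agrees with $E_i(v)$ there has value at least $v-a$. It is a *down-certificate* if every such codeword has value at most $v+a$. Let $c_i(v,a)\le n$ be the least size of a certificate of either kind, and put
$$\Gamma(a)=\max_{v\in V}\sum_i c_i(v,a).$$

We need two lemmas, both proved in Appendix A. The first collects standard facts about the weighted average algorithm [4, 12]. Write $L^t=\ell^1+\dots+\ell^t$.

**Lemma 2.1.** *(a) If $p_i^t\propto e^{-\eta L_i^{t-1}}$ and $0<\eta\le1$, then for any $v^1,\dots,v^T\in[0,1]$,*
$$\sum_t\langle p^t,\ell^t\rangle-\min_iL_i^T\le\frac{\ln N}{\eta}+\eta\sum_t\sum_ip_i^t(\ell_i^t-v^t)^2 .$$
*(b) If before acting the player knows a vector $m^t$ with $\ell^t-m^t\in[0,\epsilon]^N$, then regret $\epsilon\sqrt{(T\ln N)/2}$ is achievable.*

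The second turns variance into regret. Let $\Pi\ell$ be $\ell$ with the average of its entries subtracted from each entry, and let $\|\cdot\|$ be the Euclidean norm.

**Lemma 2.2.** *Suppose that in every round, after answering the queries, the adversary can draw a consistent vector $\ell$ such that*
$$\mathbb E\,\Pi\ell=0,\qquad \mathbb E\|\Pi\ell\|^2\ge\theta N\sigma^2,\qquad \mathbb E(\Pi\ell)_i^2\le\sigma^2\ \text{ for all } i.$$
*Then for $T\ge\sigma^{-2}$, every algorithm has regret at least $\frac16\theta^{3/2}\sigma\sqrt T$.*

The last hypothesis always holds with $\sigma=1$.

## 3 A Special Case

We first show that one half cannot be improved with bit queries, a shared code and no spare bits.

**Theorem 3.1.** *For any codes, $B^*\ge\Gamma(0)$. If $M=2^K$, $n=K$ and all actions share one code, then $\Gamma(0)\ge N\lfloor K/2\rfloor$.*

For the second statement we relax certificates to polynomials. Consider polynomials over $\mathbb F$ that equal $1$ at $E_i(v)$ and vanish either on the codewords of all smaller values or on the codewords of all larger values. Let $e_i(v)$ be the least degree of such a polynomial. The indicator of the subcube given by a certificate with slack zero qualifies, so $e_i(v)\le c_i(v,0)$.

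**Lemma 3.1.** *For every code and every integer $q$, at most $2\sum_{j\le q}\binom nj$ values $v$ have $e_i(v)\le q$.*

*Proof.* Choose a polynomial of degree at most $q$ for each such value. Those that vanish on smaller values have a triangular evaluation matrix with unit diagonal, so they are linearly independent functions on $\{0,1\}^n$. The same holds for those that vanish on larger values. The functions of degree at most $q$ form a space of dimension $\sum_{j\le q}\binom nj$. ∎

*Proof of Theorem 3.1.* Suppose $B<\sum_ic_i(v,0)$. The adversary answers as if every loss were $v$. For some action, the queried positions do not form a certificate, so a value below $v$ and a value above $v$ are both still possible. The adversary mixes these two values to get mean $v$ and variance at least $\delta^2$, and gives all other actions loss $v$. Lemma 2.2 applies with $\sigma=1$ and $\theta=\delta^2/(2N)$, so the regret is unbounded.

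For the second statement, $2\sum_{j<\lfloor K/2\rfloor}\binom Kj<2^K$. By Lemma 3.1, some $v$ has $c_i(v,0)\ge e_i(v)\ge\lfloor K/2\rfloor$, and the same $v$ serves all actions. ∎

## 4 Main Results

For $M\le2^n$, let $q(M,n)$ be the least $q$ with $2\sum_{j\le q}\binom nj\ge M$. For $Y$ binomial with parameters $k$ and $1/2$, let
$$\lambda_k=\mathbb E\min(Y,k-Y)=\frac k2-\sqrt{\frac k{2\pi}}+o(1).$$

**Theorem 4.1 (the threshold).**

*(a) For any codes, $\Gamma(0)\le B^*\le\Gamma(0)+2n$.*

*(b) Every shared code has $B^*\ge Nq(M,n)$, and some shared code has $B^*\le Nq(M,n)+2n$.*

*(c) Let $M=2^K$ and $n=K$. All codes $E_1,\dots,E_N$ have $B^*\ge N\lambda_K$. If $N\ge K^3$, some codes have $B^*\le N(\lambda_K+2)+2K$.*

*At each of the three upper bounds, regret $(2N\ln N)/\delta$ is achievable. The lower bounds in (b) and (c), divided by $d$, also hold for queries of degree $d$. In particular, they hold unchanged for parity queries.*

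For example, take $256$ values, a shared code and many actions. Eight-bit codes need four queries per action, nine-bit codes need three, and sixteen-bit codes need two. In general, if $M=2^K$ and $n=(1+\epsilon)K$, the entropy estimate for binomial sums shows that $q/K$ tends to $\frac12-\sqrt{(\epsilon\ln 2)/2}+O(\epsilon)$ as $K\to\infty$.

For the regret below the threshold, define
$$\kappa(b)=2b+1+\Big\lceil12\sqrt{(b+2)\ln(b+2)}\,\Big\rceil .$$

**Theorem 4.2 (the rate).** *Let $V=\{j/2^K:0\le j<2^K\}$ and $n=K$. Allow $B=bN$ bit queries, where $1\le b\le K$ is an integer.*

*(a) Binary notation achieves regret $2^{-b}\sqrt{(T\ln N)/2}$.*

*(b) If $\kappa(b)\le K$ and $T\ge6\cdot2^{\kappa(b)}$, then for all codes $E_1,\dots,E_N$, every algorithm has regret at least*
$$\frac{2^{-\kappa(b)/2}\sqrt T}{120\,(b+1)^{3/2}}=2^{-b-O(\sqrt{b\ln2b})}\sqrt T .$$

*(c) If $N\ge K^3$ and $b\ge4$, some codes achieve regret*
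$$O\Big(2^{-b-\sqrt{b/\pi}}\sqrt{T\ln N}\Big)+2^{K+1}N\ln N .$$

The implied constants are absolute. Part (a) is only a baseline: read the first $b$ bits of every loss and apply Lemma 2.1(b). Part (b) shows that its exponent is optimal to first order. Part (c) shows that a correction of order $\sqrt b$ in the exponent of (b) is unavoidable.

### 4.1 The Algorithm

We adapt the algorithm of [5] to arbitrary certificates with slack.

**Lemma 4.1.** *If $0\le a\le1$ and $B\ge\Gamma(a)+2n$, then regret $(2N\ln N)/\delta+\sqrt{8aT\ln N}$ is achievable.*

*Proof.* Let $\eta=\min\{\delta/(2N),\sqrt{(\ln N)/(2aT)}\}$, where the second term is infinite if $a=0$. In each round, compute the distribution $p$ of Lemma 2.1(a), and name the actions so that $p_1\ge\dots\ge p_N$.

**Step 1.** Read the loss $v$ of action $1$ completely.

**Step 2.** For $i=2,3,\dots$, read the positions of a smallest certificate for $v$ in $E_i$ with slack $a$. If they agree with $E_i(v)$, mark $i$ as *up* or *down* according to the kind of certificate. At the first action $m$ where they disagree, read the rest of $\ell_m$ and stop querying.

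**Step 3.** For each up action $i$, move probability $\eta p_i$ from $i$ to $1$. For each down action $i$, move $\eta p_i$ from $1$ to $i$. If $m$ exists, move $p_m/2$ from the worse of $1$ and $m$ to the better. Play the resulting distribution.

This takes at most $\Gamma(a)+2n$ queries. The result is a distribution, because action $1$ gives away at most $\eta+p_1/2\le p_1$.

Write $y_i=\ell_i-v$. An up action has $y_i\in[-a,1]$, so its move saves $\eta p_iy_i\ge\eta p_i(y_i^2-2a)$ in expected loss. By symmetry, the same lower bound holds for the saving of a down action. If $m$ exists, then $\ell_m\ne v$, and the last move saves at least
$$\delta p_m/2\ \ge\ \eta Np_m\ \ge\ \eta\sum_{i\ge m}p_iy_i^2 .$$
Since $y_1=0$, the total saving over $p$ is at least $\eta\sum_ip_iy_i^2-2a\eta$. By Lemma 2.1(a), the regret is at most $(\ln N)/\eta+2a\eta T$, which gives the claim. ∎

Taking $a=0$ and using Theorem 3.1 proves Theorem 4.1(a).

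### 4.2 The Codes

For Theorem 4.1(b), let $q=q(M,n)$. At least $M$ strings have at most $q$ ones or at most $q$ zeros. Assign $M$ of them to the values in increasing binary order. The ones of a codeword form an up-certificate and its zeros form a down-certificate, so $\Gamma(0)\le Nq$. Lemma 4.1 gives the upper bound.

For separate codes, let $M=2^K$ and index the values in increasing order by $j=0,\dots,2^K-1$. The *code with offset $s$* writes $(j+s)\bmod 2^K$ in binary. The purpose of the offsets is that no value then has a balanced codeword for all actions at once. Some care is needed because the order wraps around.

**Lemma 4.2.** *Fix $j$ and $1\le k\le K$, and let $s$ be uniform. Measure slack in indices. The smallest certificate for $j$ with slack $A=2^{K-k}-1$ has expected size at most $\lambda_k+1$.*

*Proof.* Complementing all bits replaces $(j,s)$ by $(2^K-1-j,-s)$ and exchanges the two kinds of certificates. So assume $j<2^{K-1}$. If $j\le A$, the empty set is an up-certificate. Otherwise $2^{K-h-1}\le j<2^{K-h}$ for some $1\le h<k$.

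Number positions from the most significant. The codeword $x$ of $j$ is uniform. Let $Y$ count its ones in positions $h+1,\dots,k$.

These ones, together with position $h$, form an up-certificate. Indeed, let $y$ agree with $x$ there and have index $j'<j$. Then $y\equiv x-(j-j')$ modulo $2^K$, with $0<j-j'<2^{K-h}$. A borrow from the first $h$ bits would flip bit $h$. Hence $x$ and $y$ share their first $h$ bits, and $x-y=j-j'$. Since $y$ has all the ones of $x$ in the first $k$ positions, $x-y\le A$.

The first $h+1$ positions, together with the zeros of $x$ in positions $h+2,\dots,k$, form a down-certificate. Indeed, any $y$ that agrees with $x$ there has $-2^{K-h-1}<y-x\le A$. Thus $j+y-x\ge0$, and its index $(j+y-x)\bmod2^K$ is at most $j+A$.

The smaller certificate has size at most
$$1+\min(Y,k-Y)=1+k/2-|Y-k/2|.$$
Write $Y-k/2=S-h/2$, where $S$ is a sum of $k-h$ independent uniform terms $\pm\frac12$. Let $S'$ be a sum of $h$ further such terms. The function $u\mapsto\mathbb E|S+u|$ is even and convex, and $|S'|\le h/2$. Therefore $\mathbb E|S-h/2|\ge\mathbb E|S+S'|=k/2-\lambda_k$. ∎

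Now let $N\ge K^3$ and give the actions independent uniform offsets. Certificate sizes lie in $[0,K]$. By Hoeffding's inequality, for fixed $j$ and $k$ their sum exceeds $N(\lambda_k+2)$ with probability at most $e^{-2N/K^2}\le e^{-2K}$. Since $K2^Ke^{-2K}<1$, some offsets keep the sum at most $N(\lambda_k+2)$ for all $j$ and $k$. Taking $k=K$ and applying Lemma 4.1 gives the upper bound in Theorem 4.1(c).

For Theorem 4.2(c), take the largest $k\le K$ with $\lambda_k+4\le b$. It exists because $\lambda_1=0$. Since $K\le N$, Lemma 4.1 applies with $a=2^{-k}-2^{-K}$ and $\delta=2^{-K}$. If $k=K$, then $a=0$. Otherwise $\lambda_{k+1}+4>b$, which gives $k/2\ge b+\sqrt{b/\pi}-O(1)$. The bound follows in both cases.

## 5 Lower Bounds

### 5.1 The Threshold

Parity queries can tie the losses of different actions together, so the adversary of Section 3 may be unable to change any single loss. The next theorem overcomes this.

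**Theorem 5.1.** *Allow $B$ queries of degree $d$. If $\Delta=\sum_ie_i(v)-dB>0$ for some $v\in V$, then for all $T\ge1$, every algorithm has regret at least*
$$\frac16\Big(\frac{\delta^2\Delta}{8nN}\Big)^{3/2}\sqrt T .$$

*Proof.* The adversary answers as if $\ell=v\mathbf 1$. Let $W\subseteq V^N$ be the set of vectors consistent with its answers. Its indicator is a product of at most $B$ polynomials of degree at most $d$ in the stored bits. Call this product $f$, and put $\beta=\delta^2\Delta/(8n)$.

*Claim. For every $u\in\mathbb R^N$ with $\sum_iu_i=0$, some $\ell\in W$ has $\langle u,\ell\rangle\le0$ and $\|\Pi\ell\|^2\ge\beta$.*

Let $S_i$ be the set of values at most $v$ if $u_i>0$, and the set of values at least $v$ if $u_i<0$. If $u_i=0$, choose either, making sure that both kinds occur. Every $\ell$ in the box $\prod_iS_i$ has $\langle u,\ell\rangle=\langle u,\ell-v\mathbf 1\rangle\le0$. The only constant vector in the box is $v\mathbf 1$.

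Let $m=0$ if $\Delta\le4n$. Otherwise let $m=\lceil\Delta/(4n)\rceil$, so that $m\le\Delta/(2n)\le N/2$. Among the vectors of $W$ in the box whose first $m$ entries equal $v$, choose $\ell$ with $J=\{i:\ell_i\ne v\}$ maximal. Let $I$ be the set of actions outside $J\cup\{1,\dots,m\}$. Fix the entries outside $I$ as in $\ell$. By maximality, $f$ restricted to $\prod_{i\in I}S_i$ is the indicator of the single point $(v,\dots,v)$.

Such an indicator has degree at least $\sum_{i\in I}e_i(v)$, by a product argument in the spirit of [1]. On $S_i$, the indicator of $v$ is not a polynomial of degree less than $e_i(v)$. So some linear functional on $\mathbb F^{S_i}$ is $1$ on this indicator and $0$ on all such polynomials. The tensor product of these functionals is $1$ on the restricted $f$. It is $0$ on every monomial of degree less than $\sum_{i\in I}e_i(v)$, because such a monomial has too small a degree in some block. Hence
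$$dB\ \ge\ \sum_{i\in I}e_i(v)\ \ge\ \sum_ie_i(v)-n(m+|J|),$$
and so $m+|J|\ge\Delta/n$.

Two unequal entries of $\ell$ together contribute at least $\delta^2/2$ to $\|\Pi\ell\|^2$. If $m=0$, then $J\ne\emptyset$, so $\ell$ is not constant and $\|\Pi\ell\|^2\ge\delta^2/2\ge\beta$. If $m>0$, then $|J|\ge m$. Pairing the first $m$ actions with distinct members of $J$ gives $\|\Pi\ell\|^2\ge m\delta^2/2\ge\beta$. This proves the claim.

Now maximize $\mathbb E\|\Pi\ell\|^2$ over distributions on $W$ with $\mathbb E\,\Pi\ell=0$. This linear program is feasible because $v\mathbf 1\in W$. By duality, its value is
$$\inf_{u\perp\mathbf 1}\ \max_{\ell\in W}\big(\|\Pi\ell\|^2-\langle u,\ell\rangle\big)\ \ge\ \beta .$$
Apply Lemma 2.2 with $\sigma=1$ and $\theta=\beta/N$. ∎

We can now finish Theorem 4.1. For a shared code, Lemma 3.1 gives a value with $e_i(v)\ge q(M,n)$ for all $i$, which proves (b).

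For (c), let $v$ be uniform and let $Y$ be binomial with parameters $K$ and $1/2$. Lemma 3.1 gives
$$\Pr[e_i(v)\le q]\le\Pr[\min(Y,K-Y)\le q]$$
for $q<K/2$, and for larger $q$ the right side is $1$. Thus $\mathbb E\,e_i(v)\ge\lambda_K$ for each $i$, and some $v$ has $\sum_ie_i(v)\ge N\lambda_K$. Theorem 5.1 completes the proof.

### 5.2 The Rate

We use the following inequality, which is proved in Section 6.

**Lemma 5.1.** *Let $b\ge1$ and $\kappa=\kappa(b)\le K$. Let $r:\{0,1\}^K\to\{0,\dots,2^K-1\}$ be any bijection. Call $x$ good if every subcube $F\ni x$ of codimension at most $b$ satisfies*
$$\big(r(x)-\min_Fr\big)\big(\max_Fr-r(x)\big)\ \ge\ 2^{2K-\kappa}/6 .$$
*Then at most a fraction $1/(2(b+1))$ of the strings are not good.*

*Proof of Theorem 4.2(b).* Apply the lemma to each code, with $r$ the index of the encoded value. By averaging, some $v$ has a good codeword for all but at most $N/(2(b+1))$ actions.

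The adversary answers as if $\ell=v\mathbf 1$. At most $bN/(b+1)$ actions receive more than $b$ queries. So at least $N/(2(b+1))$ actions both have a good codeword and receive at most $b$ queries.

Let $\sigma^2=2^{-\kappa}/6$. For each of these actions, the distribution with mean $v$ on its least and greatest consistent values has variance at least $\sigma^2$. Mixing it with the point mass at $v$ makes the variance exactly $\sigma^2$. The adversary draws these losses independently and sets all others to $v$. Then $\mathbb E\,\Pi\ell=0$ and $\mathbb E(\Pi\ell)_i^2\le\sigma^2$, and
$$\mathbb E\|\Pi\ell\|^2=\Big(1-\frac1N\Big)\sum_i\operatorname{Var}\ell_i\ \ge\ \frac{N\sigma^2}{4(b+1)} .$$
Lemma 2.2 with $\theta=1/(4(b+1))$ gives the bound, since $48\sqrt6<120$. ∎

## 6 Proof of Lemma 5.1

Let $\mu$ be the uniform measure on the cube. For $0<\alpha\le1/2$, let $\rho$ be a random subcube in which each coordinate is independently free with probability $\alpha$, and is otherwise fixed to a uniform bit. We first estimate how often $\rho$ meets a given set or lies inside it. The proof is the usual induction for isoperimetric inequalities on the cube.

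**Claim 6.1.** *Define $\gamma<1<\gamma'$ by $2^{-\gamma}=(1+\alpha)/2$ and $2^{-\gamma'}=(1-\alpha)/2$. For every set $S$,*
$$\Pr[\rho\cap S\ne\emptyset]\ge\mu(S)^{\gamma},\qquad \Pr[\rho\subseteq S]\le\mu(S)^{\gamma'} .$$

*Proof.* We use induction on the dimension, the case of dimension zero being trivial. Let $S\ne\emptyset$, and let its two slices along the first coordinate have measures $s_0\ge s_1$. When that coordinate is free, meeting the larger slice suffices for meeting $S$, and lying inside the smaller slice is necessary for lying inside $S$. So the first probability is at least
$$2^{-\gamma}s_0^\gamma+(1-2^{-\gamma})s_1^\gamma,$$
and the second is at most the same expression with $\gamma'$ in place of $\gamma$.

We must compare this with $2^{-\gamma}(s_0+s_1)^\gamma$. Dividing by $2^{-\gamma}s_0^\gamma$ and putting $y=(s_1/s_0)^\gamma\in[0,1]$, we are comparing $1+(2^\gamma-1)y$ with $(1+y^{1/\gamma})^\gamma$. These agree at $y=0$ and $y=1$. The second function is convex for an exponent below $1$ and concave for an exponent above $1$. Both inequalities follow. ∎

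The *span* of a set $F$ is $\max_Fr-\min_Fr+1$. The next claim bounds the number of strings that lie near the bottom of a subcube of small span.

**Claim 6.2.** *Let $0\le g,h\le K$ be integers. Let $G$ be the set of strings $x$ that lie in some subcube $F$ of codimension at most $b$ and span at most $2^{K-h}$ with $r(x)-\min_Fr<2^{K-g}$. Then*
$$\mu(G)\le4(1+\alpha)^{b-g}(1-\alpha)^{h-b}.$$

*Proof.* List all subcubes of codimension at most $b$ and span at most $2^{K-h}$ as $F_1,F_2,\dots$, in nonincreasing order of their minima. Let $G_j$ consist of the $x\in G$ for which $F_j$ is the first subcube containing $x$.

If $x\in G_j$, the subcube witnessing $x\in G$ comes no earlier than $F_j$. Hence $0\le r(x)-\min_{F_j}r<2^{K-g}$, and so $\mu(G_j)\le2^{-g}$. Since $2^{1-\gamma}=1+\alpha$, Claim 6.1 gives
$$\sum_j\Pr[\rho\cap G_j\ne\emptyset]\ \ge\ \sum_j\mu(G_j)^\gamma\ \ge\ (1+\alpha)^g\mu(G).\tag{6.1}$$

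We bound the same sum from above by the encoding argument of [10], keeping exact weights. Map each pair $(\rho,j)$ with $\rho\cap G_j\ne\emptyset$ to the subcube $\tau=\rho\cap F_j$. Since $\tau$ contains a point of $G_j$, the index $j$ is the first with $\tau\subseteq F_j$. Thus $\tau$ determines $j$.

The subcube $\rho$ is then obtained from $\tau$ by freeing some set $Z$ of the coordinates fixed by $F_j$. Its probability is that of $\tau$ multiplied by $(2\alpha/(1-\alpha))^{|Z|}$. Summing over $Z$, and noting that $\tau$ has span at most $2^{K-h}$, we get
$$\sum_j\Pr[\rho\cap G_j\ne\emptyset]\le\Big(\frac{1+\alpha}{1-\alpha}\Big)^b\Pr\big[\rho\text{ has span at most }2^{K-h}\big].\tag{6.2}$$

A set of span at most $2^{K-h}$ lies inside one of the $2^h$ windows
$$\{x:\ i2^{K-h}\le r(x)<(i+2)2^{K-h}\},\qquad 0\le i<2^h .$$
Each window has measure at most $2^{1-h}$. By Claim 6.1, the last probability in (6.2) is therefore at most
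$$2^h\Big(\frac{1-\alpha}2\Big)^{h-1}\le4(1-\alpha)^h .$$
Combining this with (6.1) and (6.2) proves the claim. ∎

*Proof of Lemma 5.1.* Let $z=\kappa-2b-1$. Suppose that the subcube $F$ shows that $x$ is not good. Let $u\le u'$ be the distances from $r(x)$ to the two extremes of $r$ on $F$, so that the span is $w=u+u'+1$. Then
$$(u+1)w\le2^{2K-\kappa}.$$
For $u=0$ this holds because $w\le2^K$ and $\kappa\le K$. For $u\ge1$ it holds because $(u+1)w\le6uu'$.

Since $2^{K-b}\le w\le2^K$, there is an $h\in\{0,\dots,b\}$ with $2^{K-h-1}<w\le2^{K-h}$. It follows that $u<2^{K-g}$ for $g=2b+z-h\le K$. So $x$ belongs to the set $G$ of Claim 6.2, either for $r$ or for the reversed numbering. Each of these $2(b+1)$ sets has measure at most
$$4(1+\alpha)^{-z}(1-\alpha^2)^{h-b}\ \le\ 4\exp\Big(-\tfrac45\alpha z+\tfrac43\alpha^2b\Big).$$

Take $\alpha=\frac12\sqrt{\ln(b+2)/(b+2)}$. Since $z\ge12\sqrt{(b+2)\ln(b+2)}$, the right side is at most $4(b+2)^{-4}$. The strings that are not good thus have measure at most $8(b+1)(b+2)^{-4}\le1/(2(b+1))$. ∎

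## References

[1] N. Alon and Z. Füredi. Covering the cube by affine hyperplanes. *European J. Combin.* 14, 1993.

[2] J. Balogh, B. Bollobás, R. Morris and O. Riordan. Linear algebra and bootstrap percolation. *J. Combin. Theory Ser. A* 119, 2012. arXiv:1107.1410.

[3] A. Bhaskara, S. Gollapudi, S. Im, K. Kollias and K. Munagala. Online learning and bandits with queried hints. *ITCS*, 2023. arXiv:2211.02703.

[4] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.

[5] C.-K. Chiang and C.-J. Lu. Online learning with queries. *SODA*, 2010.

[6] S. Di Gregorio, A. Gupta, S. Leonardi and M. Russo. Online convex optimization with sublinear noisy probes. arXiv:2606.14640, 2026.

[7] L. H. Harper. Optimal assignments of numbers to vertices. *J. SIAM* 12, 1964.

[8] E. Hazan and N. Megiddo. Online learning with prior knowledge. *COLT*, 2007.

[9] D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM* 32, 1985.

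[10] S. Lovett, K. Wu and J. Zhang. Decision list compression by mild random restrictions. *STOC*, 2020. arXiv:1909.10658.

[11] M. Z. Rahman and J. I. Munro. Integer representation and counting in the bit probe model. *Algorithmica* 56, 2010.

[12] A. Rakhlin and K. Sridharan. Online learning with predictable sequences. *COLT*, 2013.

[13] M. Raskin. A linear lower bound for incrementing a space-optimal integer representation in the bit-probe model. *ICALP*, 2017. arXiv:1607.00242.

[14] M. Russo, A. Celli, R. Colini-Baldeschi, F. Fusco, D. Haimovich, D. Karamshuk, S. Leonardi and N. Tax. Online learning with sublinear best-action queries. *NeurIPS*, 2024. arXiv:2407.16355.

[15] A. C. Yao. Should tables be sorted? *J. ACM* 28, 1981.

## A Proofs of Lemmas 2.1 and 2.2

*Proof of Lemma 2.1.* Let $\Phi(L)=-\frac1\eta\ln\big(\frac1N\sum_ie^{-\eta L_i}\big)$. This function is concave, $\Phi(0)=0$, and $\Phi(L)\le\min_iL_i+(\ln N)/\eta$.

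For (a), we have $p=\nabla\Phi(L)$. The inequalities $e^{-x}\le1-x+x^2$ for $|x|\le1$ and $\ln(1+x)\le x$ give
$$\Phi(L+\ell)-\Phi(L)=v-\frac1\eta\ln\sum_ip_ie^{-\eta(\ell_i-v)}\ \ge\ \langle p,\ell\rangle-\eta\sum_ip_i(\ell_i-v)^2 .$$
Summing over the rounds proves (a).

For (b), play $p=\nabla\Phi(L+m)$. Concavity gives $\langle p,m\rangle\le\Phi(L+m)-\Phi(L)$. Hoeffding's lemma gives $\langle p,\ell-m\rangle\le\Phi(L+\ell)-\Phi(L+m)+\eta\epsilon^2/8$. The regret is thus at most $(\ln N)/\eta+\eta\epsilon^2T/8$, and optimizing $\eta$ proves (b). ∎

*Proof of Lemma 2.2.* Let $X=\sum_t\Pi\ell^t$. The adversary uses fresh randomness and $\mathbb E\,\Pi\ell^t=0$, so the player's expected loss equals the expected average loss of the actions. The regret is therefore $\mathbb E\max_i(-X_i)$. Since $\sum_iX_i=0$, this is at least $\frac1{2N}\sum_i\mathbb E|X_i|$.

Each $X_i$ is a sum of martingale increments $\xi\in[-1,1]$ with conditional variance at most $\sigma^2$. Orthogonality of the increments gives $\sum_i\mathbb EX_i^2\ge\theta N\sigma^2T$. Given a partial sum $x$,
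$$\mathbb E(x+\xi)^4\le x^4+\sigma^2(6x^2+4|x|+1)\le x^4+\sigma^2(8x^2+3).$$
Hence $\mathbb EX_i^4\le4\sigma^4T^2+3\sigma^2T\le7\sigma^4T^2$. By Hölder's inequality,
$$\sum_i\mathbb E|X_i|\ \ge\ \frac{\big(\sum_i\mathbb EX_i^2\big)^{3/2}}{\big(\sum_i\mathbb EX_i^4\big)^{1/2}}\ \ge\ \frac{\theta^{3/2}N\sigma\sqrt T}{\sqrt7}.$$
The lemma follows because $2\sqrt7<6$. ∎
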